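# The Price of Fair Spectrum Access under Channel Switching Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Iellamo and Coupechoux proposed a policy to keep the regret of $M$ secondary users logarithmic when each channel switch costs $c>0$. We determine how far this guarantee can be strengthened to protect individual users, for independent Bernoulli channels with availabilities in $(0,1)$ and no fixed horizon. Unless the $M$ best channels are equally good, no policy with logarithmic regret gives every user an equal share of the optimal long-run throughput. If every user must almost surely obtain a fraction $1-\varepsilon$ of that share, the optimal regret among uniformly good policies is $(C+c\Phi_\varepsilon+o(1))\ln n$. Here $C$ is the classical learning constant and $\Phi_\varepsilon$ is the value of a deterministic scheduling problem. Users who know $M$, share a clock and detect collisions attain this regret in a distributed way. We compute $\Phi_\varepsilon$ exactly when the best channels have two availability levels. As $\varepsilon\to0$, we show that its worst case is asymptotic to $(M-1)/\varepsilon$, and we determine it within an absolute constant factor for every fixed network.**

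## I. Introduction

In a cognitive radio network, secondary users (SUs) transmit on channels that primary users leave idle. They must learn which channels are most often free and avoid one another. They also pay for every change of frequency. Chen, Iellamo and Coupechoux [1] combined these three losses into one regret and proposed a block-based policy with an $O(\log n)$ regret bound. That bound concerns the sum of the rewards. It allows one SU to keep the best channel forever while another keeps a much poorer one.

The sum of the rewards is well understood. Extending Lai and Robbins [2], Anantharam *et al.* [3] found the optimal centralized regret $(C+o(1))\ln n$. Agrawal *et al.* [4], [5] showed that switching costs leave $C$ unchanged; see also [6]. For distributed users who switch for free, logarithmic regret was obtained in [7], [8]. Boursier and Perchet [9] used collisions to communicate, and Proutiere and Wang [10] reached the constant $C$ by letting one leader explore.

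Liu and Zhao [8] pointed out that an equal chance of obtaining the best channel does not give equal throughput, since each user lives through only one realization. Their policy rotates the users in every slot, as does that of [10]. Both therefore have linear regret once switches are charged. The closest work on the cost of such rotation is in scheduling. Kimbrel *et al.* [11] trade migrations against a fixed additive fairness gap on identical machines, and Gonzalez and Sahni [12] bound the preemptions needed on machines of known, unequal speeds over a finite horizon. To our knowledge, the optimal regret under both fairness and switching cost has not been determined.

This paper determines it. Let $\mu_1\ge\dots\ge\mu_M$ be the best availabilities and $\bar\mu$ their mean. Guaranteeing each SU a long-run throughput of $(1-\varepsilon)\bar\mu$ changes the optimal constant from $C$ to $C+c\Phi_\varepsilon$. The new term is positive exactly when $(1-\varepsilon)\bar\mu>\mu_M$. For $0<\varepsilon<1$, its worst case satisfies

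$$\frac{M-1}{\ln\frac1{1-\varepsilon}}\le\sup_\mu\Phi_\varepsilon\le\frac{M-1}{\operatorname{artanh}\varepsilon}.$$

For a fixed network and $\varepsilon\to0$, it is within an absolute constant factor of $G/\varepsilon$, where

$$G=\frac{1}{M\bar\mu}\Big(\sum_{i\le M}\sqrt{|\mu_i-\bar\mu|}\Big)^2. \tag{1}$$

In particular, exact fairness rules out logarithmic regret whenever $\mu_1>\mu_M$.

Section II gives the model. Section III proves the lower bound and constructs a matching policy. Section IV evaluates $\Phi_\varepsilon$, and Section V concludes.

## II. System Model and Problem Formulation

There are $N$ channels and $M$ SUs, with $2\le M\le N$. Channel $i$ is free with probability $\mu_i\in(0,1)$, independently across channels and slots. In each slot, every SU senses one channel, transmits if it is free, and learns whether that transmission collided.

In a distributed policy, an SU uses its own observations, private randomness, the value of $M$, a common slot counter and a common channel numbering. It has no identity and is given no horizon. Our lower bounds also hold for centralized policies. In the analysis we sort the channels so that $\mu_1\ge\dots\ge\mu_N$, with ties allowed.

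As in [1], let $V_{i,j}(n)$ count the slots up to $n$ in which SU $j$ is alone on channel $i$. Put $W_j(n)=\sum_i\mu_iV_{i,j}(n)$. By the martingale strong law, this differs from the number of packets delivered by $j$ by $o(n)$ almost surely. If $S(n)$ is the total number of switches, the regret is

$$R(n)=R_0(n)+c\,\mathbb E[S(n)],\qquad R_0(n)=nM\bar\mu-\sum_j\mathbb E[W_j(n)].$$

For $\varepsilon\in[0,1)$, a policy is **$\varepsilon$-fair** at $\mu$ if, almost surely,

$$\liminf_{n\to\infty}W_j(n)/n\ge(1-\varepsilon)\bar\mu\quad\text{for every }j.$$

It is **uniformly good** if $R(n)=o(n^a)$ for all $a>0$ and all $\mu\in(0,1)^N$. By the lower bound of [3], such a policy satisfies

$$\liminf_{n\to\infty}\frac{R_0(n)}{\ln n}\ge C:=\sum_{i:\,\mu_i<\mu_M}\frac{\mu_M-\mu_i}{\mathrm{kl}(\mu_i,\mu_M)}, \tag{2}$$

where $\mathrm{kl}$ is the Bernoulli divergence. That result concerns a controller who plays $M$ distinct channels. It applies here because the controller can simulate the SUs and pad their choices to $M$ channels without losing reward.

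We next define $\Phi_\varepsilon$, using logarithmic time $x=\ln n$. A **schedule** consists of a piecewise constant permutation $\sigma_x$ of $\{1,\dots,M\}$ and a doubly stochastic initial matrix $X(0)$. SU $j$ occupies position $\sigma_x(j)$, and the state evolves by

$$X'=P_{\sigma_x}-X,$$

where $P_\sigma$ has ones in the entries $(j,\sigma(j))$. The entry $X_{ji}(x)$ represents the fraction of the first $e^x$ slots that $j$ has spent in position $i$. If the positions have availabilities $u=(u_1,\dots,u_M)$, the throughputs $a=Xu$ obey

$$a_j'=u_{\sigma_x(j)}-a_j. \tag{3}$$

The schedule **meets** $\theta$ if $a_j(x)\ge\theta$ for all $j$ and $x$. Each change of one value $\sigma_x(j)$ is a switch. Let $\varphi(u,\theta,L)$ be the least number of switches in $(0,L)$ among schedules on $[0,L]$ that meet $\theta$, with $X(0)$ chosen freely. For $u=(\mu_1,\dots,\mu_M)$, define

$$\Phi_\varepsilon=\sup_{\theta<(1-\varepsilon)\bar\mu}\ \sup_{L>0}\ \frac{\varphi(u,\theta,L)}{L}. \tag{4}$$

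## III. Fair Channel Access with Optimal Regret

We first show that every fair policy with sublinear regret contains a schedule. We then show that distributed SUs can learn and follow an optimal one.

### A. Lower Bound on the Regret

**Lemma 1.** *Consider a possibly random schedule on $[0,\infty)$. Suppose that, for every $\theta<(1-\varepsilon)\bar\mu$ and $L>0$, it meets $\theta$ on $[kL,(k+1)L]$ with probability tending to one as $k\to\infty$. Then*

$$\liminf_{x\to\infty}\mathbb E[\text{switches in }[0,x]]/x\ge\Phi_\varepsilon .$$

*The hypothesis holds if $\liminf_x a_j(x)\ge(1-\varepsilon)\bar\mu$ almost surely for every $j$.*

*Proof:* The $k$th window contains at least $(1-o(1))\varphi(u,\theta,L)$ switches in expectation. Sum over the windows and take the suprema in (4). ∎

**Lemma 2.** *If a policy is $\varepsilon$-fair at $\mu$ and $R_0(n)=o(n)$, then $\liminf\mathbb E[S(n)]/\ln n\ge\Phi_\varepsilon$.*

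*Proof:* Call a slot good if the SUs occupy distinct channels whose availabilities are $\mu_1,\dots,\mu_M$ in some order. Every other slot loses at least a fixed positive amount. Hence the number $B(n)$ of other slots has expectation $o(n)$.

In a good slot, match the SUs to positions with the same availabilities as their channels. An SU whose channel is the same as in the previous good slot keeps its position. In all other slots, leave the matching unchanged, starting from an arbitrary one. This defines permutations $\sigma(1),\sigma(2),\dots$ with at most $S(n)+M$ switches up to slot $n$.

They form a schedule with state $X(x)=e^{-x}\int_0^{e^x}P_{\sigma(\lceil t\rceil)}\,dt$. For $t\ge1$ and $n=\lceil t\rceil$,

$$|a_j(\ln t)-W_j(n)/n|\le(B(n)+2)/t.$$

By Markov's inequality, the maximum of the right side over $kL\le\ln t\le(k+1)L$ tends to zero in probability. Fairness now gives the hypothesis of Lemma 1. ∎

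Adding (2) to Lemma 2 gives the lower bound.

**Theorem 1.** *Every uniformly good policy that is $\varepsilon$-fair at $\mu$ satisfies $\liminf R(n)/\ln n\ge C+c\Phi_\varepsilon$.*

### B. Description of the Policy

Write $\|\cdot\|$ for the maximum absolute row sum, and $J$ for the matrix with all entries $1/M$. By Birkhoff's theorem, a doubly stochastic matrix $Y$ is a convex combination of permutation matrices. To **cycle** $Y$ with period $\eta$ is to use each of these permutations for its share of every period.

**Lemma 3.** *Cycling $Y$ for a time $x$ takes $O(1+x/\eta)$ switches, with a constant depending only on $M$, and*

$$\|X(x)-e^{-x}X(0)-(1-e^{-x})Y\|\le4\eta .$$

*Proof:* Each period has at most $M\cdot M!$ switches. The matrix $D(x)=\int_0^x(P_{\sigma_s}-Y)\,ds$ vanishes at the end of each period, so $\|D\|\le2\eta$. The difference in the statement equals $D(x)-\int_0^xe^{s-x}D(s)\,ds$. ∎

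Cycling $J$ from $X(0)=J$ shows that $\varphi(u,\theta,L)$ is finite when $\theta$ is below the mean of $u$. With Lemma 1, it also shows that $\Phi_\varepsilon<\infty$ for $\varepsilon>0$.

Our policy borrows its frame lengths from [4], its initial seating from musical chairs [13], its collision signals from [9] and its single explorer from [10]. Its statistical test is of the type used in [2].

*Frames.* Frame $f\ge f_0$ consists of slots $N_f+1,\dots,N_{f+1}$, where $N_f=2^{f^2}$. Fix nondecreasing integers $p_f\to\infty$ with $2\le p_f\le\ln f$, and put

$$\eta_f=1/p_f,\qquad L_f=\ln(N_{f+1}/N_f),\qquad b_f=f^5,\qquad \beta_f=\ln(f^7N_{f+1}).$$

Each frame has a control phase of $(MN+3M-2)b_f$ slots, followed by a data phase. We take $f_0$ large enough that every control phase is shorter than $N_f$.

*Plans.* For an estimate $\hat u\in\{0,\eta_f,\dots,1\}^M$, put $\hat\theta=(1-\varepsilon)\sum_i\hat u_i/M-5\eta_f$. By a rule common to all SUs, select a schedule attaining $\varphi(\hat u,\hat\theta,L_f-2\ln p_f)$. Let $Y$ be its initial matrix. The **plan** for $(f,\hat u)$ cycles $Y$ for time $\ln p_f$, runs the selected schedule, and then cycles $J$ for time $\ln p_f$. Both cycles have period $\eta_f$.

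*Initialization.* Let $h_1,\dots,h_M$ be the first $M$ channels in the common numbering. In odd slots outside control phases, each unseated SU tries one of them uniformly at random. After a successful transmission on $h_j$, it takes index $j$ and **home** $h_j$. In all other slots, unseated SUs use $h_1$.

SU 1 is the leader and the others are followers. A follower stays home until it first accepts a message. In even slots outside control phases, the leader visits $h_2,\dots,h_M$ in turn until it has collided on each, and otherwise it stays home. These collisions certify that everyone is seated. The leader then starts Algorithm 1 at the next frame.

---

**Algorithm 1** Fair channel access in frame $f$

1. **Estimate.** Use $M$ blocks of $b_f$ slots. In block $l$, SU $j$ uses entry $j+l\pmod M$ of its list of homes. The leader computes the sample mean $\hat\mu_i$ of each listed channel and sets $q=\min_i\hat\mu_i-1/f$.

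2. **Examine.** Repeat this rotation with blocks of $Nb_f$ slots. In the block assigned to its lowest estimate, the leader first examines each unlisted channel $i$.
   - It keeps a record of all examinations of $i$ across frames. Let $Z_i(t)$ be the mean of the first $t$ observations.
   - It reads $t=1,\dots,b_f$, sensing $i$ only when the record runs out.
   - It discards $i$ for this frame as soon as $Z_i(t)<q$ and $t\,\mathrm{kl}(Z_i(t),q)\ge\beta_f$. If this never happens, it sets $\hat\mu_i=Z_i(b_f)$.

3. **Select.** The leader takes the $M$ undiscarded channels with the largest estimates. Retained channels keep their places in the list, and new channels fill the other places. Rounding the estimates to multiples of $\eta_f$ gives $\hat u$. The new list and $\hat u$ are encoded as an integer $1\le z\le z_f:=N^M(p_f+1)^M$.

4. **Inform.** Everyone returns to its old home. Each follower is allotted two blocks of $b_f$ slots. In the first, the leader visits it until $z$ collisions have occurred. If this succeeds, the leader visits it in the second until one collision occurs. The follower accepts the first count as a message exactly when it collides in the second block.

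5. **Transmit.** Followers that accepted adopt the new list. The leader updates its own entry and theirs. In data slot $n$, each of these SUs uses the list entry given by the plan at time $\ln(n/N_f)$. The others stay home.

---

Every changed home lies outside the old list, so homes stay distinct whichever followers accept. Hence only the leader can collide with a follower in Step 4. Accepted messages are therefore correct, and the leader always knows the true list of homes.

### C. Regret Analysis

We bound the probability of a wrong decision, the switches in the plans, and the remaining losses. Constants may depend on $\mu,M,N,c$ and $\varepsilon$.

Extend each examination record to an infinite i.i.d. sequence. Let $\mathcal G_f$ be the event that the following hold.

- Every $Z_i(b_f)$, and every channel's fraction of free slots in each block of Step 1, is within $1/f$ of its mean.
- No $i$ and $t\le b_f$ satisfy both $Z_i(t)<\mu_i$ and $t\,\mathrm{kl}(Z_i(t),\mu_i)\ge\beta_f$.
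- Every channel is free at least $z_f$ times in each block of Step 4.

Call frame $f$ **regular** if the leader has started, $\mathcal G_f$ holds, and $2/f$ is smaller than every positive difference of availabilities.

**Lemma 4.** *We have $\mathbb P(\mathcal G_f^c)=O(f^{-2}/N_{f+1})$. In a regular frame, all SUs obtain the same optimal list, and its availability vector $u$ satisfies $\|\hat u-u\|_\infty\le2\eta_f$.*

*Proof:* By the Hoeffding and Chernoff bounds, the three conditions fail with probabilities $O(e^{-2f^3})$, at most $Nb_fe^{-\beta_f}$, and $e^{-\Omega(f^5)}$.

Every list contains a channel of availability at most $\mu_M$, so $q\le\mu_M$ in a regular frame. If $Z<q\le\mu_i$, then $\mathrm{kl}(Z,q)\le\mathrm{kl}(Z,\mu_i)$. Thus no channel with $\mu_i\ge\mu_M$ is discarded. The estimates order unequal availabilities correctly, and every message is delivered. Finally, $1/f+\eta_f\le2\eta_f$. ∎

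**Lemma 5.** *The policy is $\varepsilon$-fair. The plan of a regular frame has at most $\Phi_\varepsilon L_f+o(f)$ switches if $\varepsilon>0$, and $O(fp_f)$ switches if $\varepsilon=0$.*

*Proof:* Put $\theta=(1-\varepsilon)\bar\mu$ and $\eta=\eta_f$. Lemma 4 gives $\theta-7\eta\le\hat\theta\le\theta-3\eta$. A schedule that meets $\theta-\eta$ for $u$ therefore meets $\hat\theta$ for $\hat u$. So the selected schedule has at most

$$\varphi(u,\theta-\eta,L_f-2\ln p_f)\le\Phi_\varepsilon L_f$$

switches. For $\varepsilon=0$, cycling $J$ with period $\eta/4$ bounds the left side by $O(fp_f)$. The other two parts of the plan add $O(p_f\ln p_f)=o(f)$ switches.

The initialization ends almost surely, as the proof of Lemma 6 shows. By Lemma 4 and the Borel–Cantelli lemma, all frames are eventually regular. From then on $u$ is constant, since a listed channel can only be replaced by one of equal availability.

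Concatenate the plans of these frames and apply Lemma 3. Each plan ends within $o(1)$ of $J$. The first part of the next plan stays within $o(1)$ of the segment from $J$ to $Y$, and ends within $o(1)$ of $Y$. Differences between states driven by the same permutations decay, so the second part stays within $o(1)$ of the selected schedule. The third stays within $o(1)$ of the segment from that schedule's final state to $J$.

The selected schedule meets $\theta-9\eta$ for $u$, and $J$ gives everyone $\bar\mu$. By convexity, $\liminf a_j\ge\theta$. The actual choices differ from the plans only in control phases and through rounding of switching times. Up to frame $f$, this affects a number of slots polynomial in $f$, which is $o(N_f)$. ∎

**Lemma 6.** *Apart from the switches in the plans of regular frames, the regret is at most $(C+o(1))\ln n$.*

*Proof:* A slot costs at most $M(1+c)$. While some SU is unseated, each seating slot seats someone with probability at least $\mu_NM^{-M}$. Afterwards, each visit of the leader produces a collision with probability at least $\mu_N$. The initialization time therefore has all moments finite. Since $N_{f+1}\le N_f^4$, the expected cost up to the end of the leader's first control phase is finite.

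By Lemma 4, later irregular frames have finite expected total cost. So do the control phases that follow them, since $\sum_ff^5\,\mathbb P(\mathcal G_{f-1}^c)<\infty$. The data phases of regular frames lose no reward.

It remains to treat control phases for which frames $f-1$ and $f$ are both regular. Let $n$ lie in frame $F$, so that $\beta_F\sim\ln n\sim F^2\ln2$. Such a phase has $O(1)$ switches, and its messages occupy $O(z_f)=o(f)$ slots in expectation. These costs sum to $o(\ln n)$.

The only other loss comes from examinations. The leader vacates a channel of availability $\mu_M$, so sensing $i$ loses $\mu_M-\mu_i$. Suppose $\mu_i<\mu_M$, and fix $0<\xi<(\mu_M-\mu_i)/2$. Once $2/f\le\xi$, we have $q\ge\mu_M-\xi$. The leader then never reads beyond the first $t$ with

$$Z_i(t)\le\mu_i+\xi\quad\text{and}\quad t\ge\beta_F/\mathrm{kl}(\mu_i+\xi,\mu_M-\xi).$$

By Hoeffding's inequality, this $t$ has expectation at most $\beta_F/\mathrm{kl}(\mu_i+\xi,\mu_M-\xi)+O_\xi(1)$. Each entry of the record is sensed only once. Sum over $i$, let $n\to\infty$, and then let $\xi\to0$. ∎

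Since $\sum_{f\le F}L_f\sim\ln n$, Lemmas 5 and 6 combine with Theorem 1 as follows.

**Theorem 2.** *For $0<\varepsilon<1$, the distributed policy above is $\varepsilon$-fair at every $\mu\in(0,1)^N$, and*

$$\lim_{n\to\infty}R(n)/\ln n=C+c\Phi_\varepsilon .$$

*For $\varepsilon=0$ and any function $g(n)\to\infty$, a sufficiently slowly growing sequence $p_f$ gives a $0$-fair policy with $R(n)=O(g(n)\ln n)$.*

### D. Discussion

The term $c\Phi_\varepsilon$ is paid even by a controller who knows $\mu$, and distributed operation adds nothing at this order. The term arises because fairness is required along the realized path at all large times. With $\mu$ known, a random initial assignment would give fairness in expectation, and one rotation would give fairness at a single known horizon.

Theorem 2 is asymptotic for each fixed $\mu$. We make no claim about short horizons or about the cost of computing an optimal plan.

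## IV. Analysis of the Switching Rate

In this section $0<\varepsilon<1$, $u=(\mu_1,\dots,\mu_M)$ and $\theta=(1-\varepsilon)\bar\mu$. Put $v_i=|\mu_i-\theta|$. Channel $i\le M$ is **rich** if $\mu_i>\theta$ and **poor** if $\mu_i<\theta$.

We prove lower bounds for schedules meeting $\theta$. The bounds are continuous in $\theta$, so they pass to the supremum in (4). We prove upper bounds by constructing infinite schedules and applying Lemma 1.

### A. Impossibility of Exact Fairness

In a schedule meeting $\theta$, the surpluses $z_j=a_j-\theta$ lie in $[0,1]$. Double stochasticity gives

$$\sum_jz_j=M(\bar\mu-\theta). \tag{5}$$

Consider a stay of length $\ell$ on channel $i$, and let $s$ be the time since it began. On a rich channel, (3) and $z_j(0)\ge0$ give $z_j(s)\ge v_i(1-e^{-s})$. On a poor channel, (3) and $z_j(\ell)\ge0$ give $z_j(s)\ge v_i(e^{\ell-s}-1)$. The integral of the surplus over the stay is therefore at least $v_i\psi_+(\ell)$ or $v_i\psi_-(\ell)$, respectively, where

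$$\psi_+(\ell)=\ell-1+e^{-\ell},\qquad\psi_-(\ell)=e^\ell-1-\ell. \tag{6}$$

Long stays thus require surplus, while (5) limits the surplus available. Balancing the two gives a square-root rule of the kind known in broadcast scheduling [14].

**Theorem 3.** *We have $\Phi_\varepsilon>0$ if and only if $\theta>\mu_M$. Moreover,*

$$\Phi_\varepsilon\ge\frac{\big(\sum_{i\le M}\sqrt{|\mu_i-\theta|}\big)^2}{2\varepsilon M\bar\mu}-\frac M2 .$$

*Proof:* If $\theta\le\mu_M$, a fixed assignment meets $\theta$. Otherwise a stay on channel $M$ lasts at most $\ln(1+1/v_M)$, which forces a positive switching rate.

The inequality $e^{-\ell}\ge(2-\ell)/(2+\ell)$ gives $\psi_-(\ell)\ge\psi_+(\ell)\ge\ell^2/(2+\ell)$. The last function is convex. Suppose channel $i$ has $r_iL$ stays in $[0,L]$. Integrating (5) and applying Jensen's inequality gives

$$\sum_i\frac{v_i}{1+2r_i}\le M(\bar\mu-\theta).$$

By Cauchy–Schwarz, $(\sum_i\sqrt{v_i})^2\le M(\bar\mu-\theta)(M+2\sum_ir_i)$. The number of switches is $L\sum_ir_i-M$. Let $L\to\infty$. ∎

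**Corollary 1.** *If $\mu_1>\mu_M$, every policy that is $0$-fair at $\mu$ has $R(n)/\ln n\to\infty$, even if it is centralized and knows $\mu$.*

*Proof:* Theorem 3 gives $\Phi_0\ge\sup_{\varepsilon>0}\Phi_\varepsilon=\infty$. Fairness and bounded convergence give $R_0(n)=o(n)$. Apply Lemma 2. ∎

By Theorem 2, no rate of divergence can be added to this statement.

### B. Two Availability Levels

For two levels, a round robin with geometrically growing turns is optimal. Such turns are familiar from search on rays [15].

**Theorem 4.** *Suppose $k$ of the $M$ best channels have availability $\mu_1$ and the other $m=M-k$ have availability $\mu_M<\theta$. Then $\Phi_\varepsilon=2/\lambda$, where $\lambda$ is the unique positive solution of*

$$(\mu_1-\theta)(1-e^{-k\lambda})=(\theta-\mu_M)(e^{m\lambda}-1). \tag{7}$$

*In particular, for $M=2$ and $\theta>\mu_2$, we have $\Phi_\varepsilon=2\big/\ln\frac{\mu_1-\theta}{\theta-\mu_2}$.*

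*Proof:* The left side of (7) minus the right side is strictly concave in $\lambda$. It vanishes at zero with slope $M(\bar\mu-\theta)>0$ and tends to $-\infty$. So the positive root is unique and continuous in the parameters.

Suppose a schedule on $[0,L]$ has $s$ moves from rich to poor channels. It has equally many reverse moves, hence at least $2s$ switches. Merge each SU's consecutive stays at the same level. Each level then has at most $s+M$ stays, of total length $kL$ or $mL$. With $\ell=L/(s+M)$, Jensen's inequality, (5) and (6) give

$$v_1\psi_+(k\ell)+v_M\psi_-(m\ell)\le\ell(kv_1-mv_M).$$

This simplifies to $v_M(e^{m\ell}-1)\le v_1(1-e^{-k\ell})$, so $\ell\le\lambda$. Letting $L\to\infty$ gives $\Phi_\varepsilon\ge2/\lambda$.

Conversely, every $\lambda$ time units, exchange the SU that has been longest on a rich channel with the one that has been longest on a poor channel. Stays eventually alternate between lengths $k\lambda$ and $m\lambda$. By (7), the surplus has a nonnegative periodic solution, and by (3) the actual surplus converges to it. ∎

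For example, take two SUs on the nine channels $0.1,\dots,0.9$ simulated in [1]. Then $C\approx10.0$, and $\Phi_\varepsilon=0$ for $\varepsilon\ge1/17$. A 99% guarantee adds about $5.8c$ to the constant, and a 99.9% guarantee adds about $58.8c$.

### C. Worst-Case Availabilities

An exchange must suit two SUs at the same instant. For general availabilities we arrange the exchanges along a forest, where these timing constraints can all be met.

**Theorem 5.** *For every $M\ge2$ and $0<\varepsilon<1$,*

$$\frac{M-1}{\ln\frac1{1-\varepsilon}}\le\sup_\mu\Phi_\varepsilon\le\frac{M-1}{\operatorname{artanh}\varepsilon}.$$

*Proof:* For the lower bound, take $k=1$ in Theorem 4 and let $\mu_M\to0$. Equation (7) becomes $\sum_{i=0}^{M-1}e^{i\lambda}=M/(1-\varepsilon)$. The arithmetic–geometric mean inequality gives $(M-1)\lambda/2\le\ln\frac1{1-\varepsilon}$.

For the upper bound, put $P=2\operatorname{artanh}\varepsilon$ and give each rich or poor channel a time budget $P$. Repeatedly choose a rich channel $r$ and a poor channel $p$ with budget left. Join them by an edge $e$, and deduct the largest times $s_e$ and $t_e$ that their budgets allow subject to

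$$v_r(1-e^{-s_e})=v_p(e^{t_e}-1)=:H_e .$$

Each edge exhausts a channel, which never appears again. The edges therefore form a forest, and there are at most $M-1$ of them.

We claim that all poor budgets are exhausted. Otherwise all rich budgets are exhausted while some poor budget is not, and

$$PM\varepsilon\bar\mu<\sum_e(v_rs_e-v_pt_e)=\sum_eH_es_e\chi(s_e)+\sum_ev_p\psi_-(t_e). \tag{8}$$

Here $\chi(s)=1/(1-e^{-s})-1/s$, which increases from $1/2$ to $1$.

Let there be $M_+$ rich and $M_-$ poor channels, and put $H=\theta(e^P-1)=2\varepsilon\bar\mu$. Since $v_p\le\theta$ and $e^t-1$ is superadditive, the heights $H_e$ at any poor channel sum to at most $H$. Hence $\sum_eH_es_e\le PH\min(M_+,M_-)$. Convexity of $\psi_-$ gives

$$v_p\psi_-(t_e)\le\theta t_e\psi_-(P)/P=t_eH(1-\chi(P)).$$

The right side of (8) is therefore at most

$$PH\big[\chi(P)\min(M_+,M_-)+(1-\chi(P))M_-\big]\le PHM/2=PM\varepsilon\bar\mu,$$

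a contradiction. This proves the claim.

For each channel with an edge, divide a circle of length $P$ into arcs of its lengths $s_e$ or $t_e$. Add any unused rich budget to one of that channel's arcs. Working outward in each tree, rotate the circles so that, for every edge, its rich arc ends when its poor arc begins. At that instant in every period, exchange the two occupants. Channels without edges are not poor, and they keep their occupants.

At time $s$ into an arc, define a reference surplus equal to $v_r(1-e^{-s})$ on a rich arc and $v_p(e^{t_e-s}-1)$ on a poor arc. Along any SU's path, this function is nonnegative, satisfies the same differential equation as $z_j$, and never jumps upward. Thus $z_j(x)\ge-O(e^{-x})$. The switching rate is at most $2(M-1)/P$. ∎

### D. Arbitrary Availabilities

The preceding schedule uses one period for all channels. Matching Theorem 3 on every network requires different periods for different pairs. We obtain them by repeatedly splitting the time axis.

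Let $F\subset[0,\infty)$ be a random, locally finite union of intervals. Say that it has **parameters** $(y,\delta,\nu)$ if two conditions hold:

- $\big||F\cap I|-y|I|\big|\le\delta$ for every bounded interval $I$ and every realization.
- The expected number of endpoints of $F$ in $[0,L]$ is at most $\nu L+o(L)$.

**Lemma 7.** *Let $y>0$, $0<\alpha\le1$ and $T>0$. A set with parameters $(y,\delta,\nu)$ can be split into two sets with parameters*

$$(\alpha y,\ \alpha\delta+\alpha yT,\ \alpha\nu+2/T)$$

*and*

$$\big((1-\alpha)y,\ (1-\alpha)\delta+\alpha yT,\ (1-\alpha)\nu+2/T\big).$$

*Proof:* Let $A(x)=|F\cap[0,x]|$, and let $U$ be independent and uniform on $[0,yT)$. Put $x\in F$ in the first set if $(A(x)+U)\bmod yT<\alpha yT$. In any interval $I$, this set has measure within $\alpha yT$ of $\alpha|F\cap I|$. New cuts occur at rate at most $2/T$. Each old endpoint goes to the first set with probability $\alpha$. ∎

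**Theorem 6.** *For every fixed $\mu$, with $G$ as in (1),*

$$\frac G2\le\liminf_{\varepsilon\to0}\varepsilon\Phi_\varepsilon\le\limsup_{\varepsilon\to0}\varepsilon\Phi_\varepsilon\le750\,G .$$

*Proof:* The lower bound follows from Theorem 3. For the upper bound we may assume $\mu_1>\mu_M$. Put $w_i=|\mu_i-\bar\mu|$ and $Q=\sum_{i\le M}\sqrt{w_i}$.

*Step 1: Pairing the channels.* List the channels above $\bar\mu$, and separately those below it, in decreasing order of $w_i$. Apply the north-west corner rule for transportation problems. That is, join the first unexhausted channels $r,p$ of the two lists by an edge $e$, and subtract the smaller remaining weight $g_e$ from both.

Then $\sum_{e\ni i}g_e=w_i$. Each edge exhausts a different channel, so $\sum_e\sqrt{g_e}\le Q$. For a small $\tau>0$, put

$$\omega_e=w_r+w_p,\qquad y_e=g_e/\omega_e,\qquad T_e=\tau/\sqrt{g_e}.$$

The weights $\omega_e$ are nonincreasing in the order of creation, and $\sum_{e\ni i}y_e\le1$.

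We shall construct sets $E_e$ with parameters $(y_e,\delta_e,\nu_e)$ that are disjoint for adjacent edges. SU $j$ uses channel $j$, except that SUs $r$ and $p$ exchange channels during $E_e$. Each $E_e$ is split off by Lemma 7 with $T=T_e$.

*Step 2: Inner edges.* Call an edge inner if neither endpoint has degree one. Every edge is the last edge of some endpoint and the first edge of some endpoint. For an inner edge these endpoints differ. Thus only the first and last edges of a channel can be inner.

Process the inner edges in order. Let $e$ be the last edge of channel $i$, and let $e'$ be the first edge of $i$. If $e'$ is inner, split $E_e$ from the complement of $E_{e'}$. Otherwise split it from $[0,\infty)$. The other endpoint of $e$ has no earlier edge, so it imposes no constraint.

In the first case, put $t=g_e/w_i$. Each endpoint's weight is at least the flow on the edge, and $g_e+g_{e'}\le w_i$. Hence $y_e\le t/(1+t)$ and $y_{e'}\le(1-t)/(2-t)$. The splitting ratio is

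$$\alpha=\frac{y_e}{1-y_{e'}}\le\frac{t(2-t)}{1+t}\le\frac35 .$$

Since $\omega_e\le\omega_{e'}$, Lemma 7 gives

$$\omega_e\delta_e\le\tfrac35\omega_{e'}\delta_{e'}+\tau\sqrt{g_e},\qquad\nu_e\le\tfrac35\nu_{e'}+2\sqrt{g_e}/\tau .$$

In the second case, the terms in $e'$ are absent. Each inner edge serves as $e'$ at most once. Writing $Q_0=\sum_{\rm inner}\sqrt{g_e}$, we obtain

$$\sum_{\rm inner}\omega_e\delta_e\le\tfrac52\tau Q_0,\qquad\sum_{\rm inner}\nu_e\le5Q_0/\tau. \tag{9}$$

*Step 3: Leaf edges.* Each remaining edge joins a channel of degree one to a channel $i$, which we call its hub. Here $w_i\le\omega_e\le2w_i$. Split the sets for these edges one after another from the time not yet used at $i$.

Each split increases the sum of the parameters $\delta$ by $2y_eT_e$, and the sum of the parameters $\nu$ by $4/T_e$. Summing over edges at $i$ only,

$$\sum_{\rm leaf}\omega_e\delta_e\le2\sum_{\rm inner}\omega_e\delta_e+4\tau\sum_{\rm leaf}\sqrt{g_e},\qquad\sum_{\rm leaf}\nu_e\le\sum_{\rm inner}\nu_e+\frac4\tau\sum_{\rm leaf}\sqrt{g_e}.$$

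An inner edge meets at most two hubs. With (9), this gives $\sum_e\omega_e\delta_e\le\frac{25}2\tau Q$ and $\sum_e\nu_e\le15Q/\tau$.

Each endpoint of a set causes at most two switches, so the expected switching rate is at most $30Q/\tau$. Define $D_j$ by $\tau D_j=\sum_{e\ni j}\omega_e\delta_e$. The parameters $\delta_e$ are proportional to $\tau$, so $D_j$ does not depend on $\tau$, and $\sum_jD_j\le25Q$. Since $\sum_{e\ni j}\omega_ey_e=w_j$, every interval $I$ satisfies

$$\Big|\int_I(u_{\sigma_x(j)}-\bar\mu)\,dx\Big|\le\tau D_j. \tag{10}$$

*Step 4: Sharing the loss.* We compensate the SUs with large $D_j$. Let $\bar D$ be the mean of the $D_j$. For a sufficiently large constant $\kappa$, the matrix

$$Y_{ji}=\frac1M+\frac{(D_j-\bar D)(\mu_i-\bar\mu)}{\kappa\sum_{l\le M}w_l^2}$$

is doubly stochastic, and $(Yu)_j=\bar\mu+(D_j-\bar D)/\kappa$.

Once in every period of length $\sqrt\tau$, pause the schedule and insert one cycle of $Y$ of length $\kappa\tau^{3/2}$. This adds $O(\tau^{-1/2})$ to the switching rate. By (10), the new schedule satisfies

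$$\int_I(u_{\sigma_x(j)}-\bar\mu)\,dx\ge\tau(D_j-\bar D)|I|-\tau D_j-O(\tau^{3/2}).$$

Solving (3) and integrating by parts gives, as $x\to\infty$,

$$a_j(x)-\bar\mu=\int_0^xe^{-s}\int_{x-s}^x(u_{\sigma_t(j)}-\bar\mu)\,dt\,ds+o(1).$$

Hence $\liminf a_j\ge\bar\mu-\tau\bar D-O(\tau^{3/2})$, where $\bar D\le25Q/M$. A choice $\tau=(1-o(1))\,\varepsilon M\bar\mu/(25Q)$ makes this at least $\theta$ as $\varepsilon\to0$. Lemma 1 then yields

$$\Phi_\varepsilon\le30Q/\tau+O(\tau^{-1/2})=(750+o(1))\,G/\varepsilon .\qquad∎$$

By Theorem 4, the lower constant $1/2$ is attained when $M=2$. We have not optimized the upper constant.

## V. Conclusion

When the best channels differ, logarithmic regret with switching cost is compatible with every fixed level of approximate fairness, and incompatible with exact fairness. The optimal constant is $C+c\Phi_\varepsilon$, and synchronized SUs that know their number attain it using only collisions to communicate. Two questions remain. One is whether $\Phi_\varepsilon$ can be computed efficiently for three or more availability levels. The other is the best upper constant in Theorem 6.
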